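\documentclass{article}

\usepackage{amssymb,amsthm,amsmath,mathtools}
\usepackage[left=2.5cm, right=2.5cm, top=3cm, bottom=3cm]{geometry}
\usepackage{lmodern}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\dx}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Tmax}{T_\mathrm{max}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\init}{\mathrm{init}}
\newcommand{\Su}{\mathrm{Su}}
\newcommand{\Un}{\mathrm{Un}}
\newcommand{\expl}{\mathrm{expl}}
\newcommand{\impl}{\mathrm{impl}}
\newcommand{\EN}{\mathrm{EN}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{A Short Proof of Mosco Convergence for Shared Prior Learning}
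\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shared prior learning, due to Pinetz, Kobler, Pock and Effland, trains an energy for image reconstruction by optimal control of its gradient flow.
Their main theorem states that the explicit and the Euler--Newton discretization of the training problem converge in the sense of Mosco.
We give a short proof under slightly weaker assumptions.
A bound on the length of one time step shows, for all schemes at once, that the interpolated iterates solve the flow equation up to a uniformly small defect.
The theorem then follows from one application of Gronwall's inequality and the compactness of the parameter set.
The same lines cover the semi-implicit scheme, and they yield strong subsequential convergence of minimizers and a first-order rate for the optimal values.
\end{abstract}

\section{Introduction}
Image reconstruction asks for an unknown \emph{image}~$y$, given an \emph{observation}
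\[
z=Z(Ay,\zeta),
\]
where $A$ is a linear operator and the function~$Z$ describes how the \emph{noise}~$\zeta$ enters.
Variational methods search for images~$x$ with a small \emph{energy} $\mathcal{D}(Ax,z)+\mathcal{R}(x)$.
Pinetz, Kobler, Pock and Effland~\cite{PKPE21} take the state of the gradient flow of this energy at a finite time as the reconstruction.
They learn the data term~$\mathcal{D}$, the regularizer~$\mathcal{R}$ and the stopping time from a supervised and an unsupervised loss, which are coupled through the regularizer.
In computations, the flow is replaced by $S$~steps of an explicit, a semi-implicit or an Euler--Newton scheme.
For the first and the last of these, \cite[Theorem~4.3]{PKPE21} asserts that the discrete training problems converge to the continuous one in the sense of Mosco as $S\to\infty$.

Our proof of this theorem has three ingredients:
\begin{enumerate}
\item
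The schemes share a \emph{common form} as long as the implicit equations are left unsolved.
Each evaluates the gradient of the data term with an error proportional to the length of the current step, and we need no other information on its accuracy.
\item
We insert the interpolated iterates into the differential equation and bound their \emph{defect}.
This controls the error at all times, and not only at the grid points.
\item
All estimates hold in the \emph{supremum norm} over times and observations.
This norm dominates the $L^2$-norm in which the theorem is stated, and the terminal cost is Lipschitz continuous with respect to it.
\end{enumerate}

Section~\ref{sec:continuous} recalls the training problem.
Section~\ref{sec:discrete} introduces the schemes and proves the only lemma.
Section~\ref{sec:Mosco} deduces Mosco convergence and the convergence of minimizers.

\subsection{Related Work}
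The only earlier proof that we know is the one in~\cite{PKPE21}; numbering and comparisons refer to the arXiv version, where it is presented as a sketch.
It sets up and solves a recursion for the expected error at the grid points, once for each of the two schemes.
For the Euler--Newton scheme, this involves a Taylor expansion and a spectral estimate for an inverse matrix.
The $L^2$-error is then reached by splitting the error between grid points into four terms and by truncating the observations to compact sets.
None of these steps occurs below.
We do retain the outer frame of that proof: the controls are made to converge by compactness, and the recovery sequence keeps the control fixed.

The tools we use are classical.
Estimating an approximate solution by its defect is the method of the ``fundamental lemma'' in~\cite[Section~I.10]{HNW93}; see also Karcher's note~\cite{Kar} on Euler's method.
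For the relation between uniform and variational convergence, see~\cite[Chapter~5]{DM93}.
Variational convergence of time-discrete control problems was studied by Schwartz and Polak~\cite{SP96} for Runge--Kutta methods, by Thorpe and van Gennip~\cite{TvG18} for residual networks, and by Lin and Wu~\cite{LW26} for unrolled forward-backward splitting.
Song et al.~\cite{SXLY26} derive $\Gamma$-convergence from error bounds that are uniform on a compact class of controls, which is the principle behind Section~\ref{sec:Mosco} as well.
Our contribution is to reduce the theorem of~\cite{PKPE21}, for all three schemes, to the elementary inequalities~\eqref{eq:common} and~\eqref{eq:length}.

\subsection{Notation}
We write $\Vert\cdot\Vert$ for the Euclidean norm and the induced matrix norm, and $Dg$ for the Jacobian of~$g$.
For a function, $\Vert\cdot\Vert_\infty$ is the supremum of its norm over all arguments; for a pair of functions, it is the larger of the two suprema.

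Apart from basic integration theory, three textbook facts are used; see~\cite[Chapter~2]{Te12}.
\begin{itemize}
\item
\emph{Picard--Lindel\"of:} if $F:\R^n\to\R^n$ is Lipschitz, then $\dot x=F(x)$ has a unique global solution for each initial value.
\item
\emph{Contraction principle:} if the maps $\Phi_a:\R^n\to\R^n$ are $\frac12$-Lipschitz and $a\mapsto\Phi_a(x)$ is continuous for each~$x$, then $\Phi_a$ has a unique fixed point, and this point depends continuously on~$a$.
\item
\emph{Gronwall's inequality:} if $a,b\geq0$ and a continuous function~$\varepsilon$ satisfies $\varepsilon(t)\leq a+b\int_0^t\varepsilon(\tau)\dx\tau$ on~$[0,1]$, then $\varepsilon(t)\leq ae^{bt}$.
\end{itemize}

\subsection{Wasserstein distance}
Let $p\in[1,\infty)$.
The Wasserstein distance between the empirical measures of $v,w\in(\R^n)^N$, in the form used in~\cite{PKPE21}, is
\[
\W_p(v,w)\coloneqq\min_P\sum_{i,k=1}^NP_{ik}\Vert v_i-w_k\Vert_p,
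\]
where $P$ runs over the nonnegative matrices whose row and column sums equal~$\frac1N$.
The entries of~$P$ add up to~$1$, so each of these sums is $1$-Lipschitz in~$(v,w)$ for the norm $\max_i\Vert v_i\Vert_p+\max_k\Vert w_k\Vert_p$.
Hence so is their minimum~$\W_p$.

\section{Time-continuous mean-field optimal control problem}\label{sec:continuous}
This section fixes the model of~\cite{PKPE21} and records the properties of it that we need.

\subsection{Energy functional and gradient flow}
Let $A\in\R^{n_z\times n_y}$, $A_\init\in\R^{n_y\times n_z}$ and $\Tmax>0$, and let $\Xi$ and~$\Theta$ be nonempty compact subsets of Euclidean spaces.
On $\mathcal{D}:\R^{n_z}\times\R^{n_z}\times\Xi\to\R$ and $\mathcal{R}:\R^{n_y}\times\Theta\to\R$ we impose the following condition, where $\nabla_1$ acts on the first argument.
\begin{enumerate}[label=(A),leftmargin=3em]
\item\label{ass}
$\nabla_1\mathcal{D}$ and $\nabla_1\mathcal{R}$ are bounded and uniformly continuous, and $\nabla_1^2\mathcal{D}$ and $\nabla_1^2\mathcal{R}$ are bounded and continuous.
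\end{enumerate}
In~\cite{PKPE21}, both functions are assumed to be $C^3$ with compact support, which implies~\ref{ass}.

For a \emph{control} $u=(T,\xi,\theta)\in U\coloneqq[0,\Tmax]\times\Xi\times\Theta$ and an observation $z\in\R^{n_z}$, set
\[
g_{u,z}(x)\coloneqq TA^\top\nabla_1\mathcal{D}(Ax,z,\xi),\qquad
r_u(x)\coloneqq T\nabla_1\mathcal{R}(x,\theta),\qquad
F_{u,z}\coloneqq-g_{u,z}-r_u.
\]
By~\ref{ass}, there is a constant $L\geq1$, independent of $u$ and~$z$, such that
\begin{equation}
g_{u,z}\text{ and }r_u\text{ are bounded by }L\text{ and are }L\text{-Lipschitz}.
\label{eq:L}
\end{equation}
Boundedness and uniform continuity of the gradients also give
\begin{equation}
\delta(u,v)\coloneqq\sup_{x,z}\Vert F_{u,z}(x)-F_{v,z}(x)\Vert\to0\qquad\text{as }v\to u.
\label{eq:delta}
\end{equation}
The gradient flow with stopping time~$T$, rescaled to $t\in[0,1]$, is the unique solution of
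\[
\partial_tX_u(t,z)=F_{u,z}(X_u(t,z)),\qquad X_u(0,z)=A_\init z.
\]

\subsection{Shared prior learning}
The training data are a random pair $(\overline y,\overline z)$, consisting of an image and its observation, and a random pair $(\widehat z,\widehat p)$, consisting of an observation and $N$~reference patches.
All four have finite second moments.
For $\alpha\in[0,1]$, the cost of two continuous reconstruction maps $\overline x,\widehat x:\R^{n_z}\to\R^{n_y}$ of at most linear growth is
\[
J(\overline x,\widehat x)\coloneqq\alpha\,\E\,\ell(\overline x(\overline z),\overline y)+(1-\alpha)\,\E\,\W_p(\mathbf{F}\mathbf{P}\widehat x(\widehat z),\mathbf{F}\widehat p).
\]
Here $\ell(x,y)=(\Vert x-y\Vert^2+\iota^2)^{1/2}$ with $\iota\geq0$, which covers both losses of~\cite{PKPE21}.
The linear operator~$\mathbf{P}$ extracts $N$~patches, and the linear operator~$\mathbf{F}$ maps them to $N$~feature vectors.
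Since $\ell$ and~$\W_p$ are Lipschitz, $J$ is finite, and there is a constant~$L_J$ with
\begin{equation}
\vert J(\overline x,\widehat x)-J(\overline x',\widehat x')\vert\leq L_J\Vert(\overline x,\widehat x)-(\overline x',\widehat x')\Vert_\infty.
\label{eq:J}
\end{equation}

The learned parameters $\gamma=(T^\Su,T^\Un,\xi^\Su,\xi^\Un,\theta)$ range over the compact set $\Gamma\coloneqq[0,\Tmax]^2\times\Xi^2\times\Theta$.
They determine the two controls $\gamma_\Su\coloneqq(T^\Su,\xi^\Su,\theta)$ and $\gamma_\Un\coloneqq(T^\Un,\xi^\Un,\theta)$.
\emph{Shared prior learning} is the minimization over~$\Gamma$ of
\[
j(\gamma)\coloneqq J(\X_\gamma(1,\cdot)),\qquad\text{where }\X_\gamma\coloneqq(X_{\gamma_\Su},X_{\gamma_\Un}).
\]
Continuity and linear growth of~$\X_\gamma$ in~$z$ are contained in Lemma~\ref{lem} below.

\section{Discretization of the mean-field optimal control problem}\label{sec:discrete}
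We now write the three schemes of~\cite{PKPE21} in one form and compare them with the flow.

\subsection{Discretization schemes for the gradient flow}
Fix an integer $S\geq2L$ and let $h=\frac1S$.
Smaller values of~$S$, for which the implicit steps need not be uniquely solvable, play no role in the limit.
We drop the indices $u$ and~$z$.
Starting from $x_0=A_\init z$, the scheme $\kappa\in\{\expl,\impl,\EN\}$ computes, for $s=0,\ldots,S-1$,
\begin{equation}
x_{s+\frac12}=x_s-h\,r(x_s),\qquad x_{s+1}=x_{s+\frac12}-h\,q_s,
\label{eq:scheme}
\end{equation}
where
\[
q_s\coloneqq
\begin{cases}
g(x_s)&\text{(explicit)},\\
g(x_{s+1})&\text{(semi-implicit)},\\
g(x_{s+\frac12})+Dg(x_{s+\frac12})(x_{s+1}-x_{s+\frac12})&\text{(Euler--Newton)}.
\end{cases}
\]
In the last case, \eqref{eq:scheme} is the linear equation by which~\cite{PKPE21} introduces the scheme, before solving it for~$x_{s+1}$.
Let $X_u^S(\cdot,z)$ be the piecewise affine curve with $X_u^S(sh,z)=x_s$ for $s=0,\ldots,S$.

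\begin{lemma}[Uniform error]\label{lem}
Each scheme has a unique solution, and for all $u,v\in U$,
\begin{equation}
\Vert X_v^S-X_u\Vert_\infty\leq e^{2L}\left(\frac{12L^2}{S}+\delta(u,v)\right).
\label{eq:error}
\end{equation}
Both $X_u^S(t,z)$ and $X_u(t,z)$ are continuous in $(t,z,u)$ and lie within distance~$4L$ of~$A_\init z$.
\end{lemma}
\begin{proof}
As a function of~$x_{s+1}$, the right-hand side $x_{s+\frac12}-hq_s$ has Lipschitz constant at most $hL\leq\frac12$.
By the contraction principle, the iterates exist, are unique, and depend continuously on the observation and the control.

Now fix~$z$, run the scheme with the control~$v$, and let
\[
\lambda\coloneqq\Vert x_{s+\frac12}-x_s\Vert+\Vert x_{s+1}-x_{s+\frac12}\Vert
\]
be the length of step~$s$.
Since $g$ is $L$-Lipschitz and thus $\Vert Dg\Vert\leq L$, all three choices of~$q_s$ satisfy
\begin{equation}
\Vert q_s-g(x_s)\Vert\leq L\lambda.
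\label{eq:common}
\end{equation}
Together with~\eqref{eq:L} and~\eqref{eq:scheme}, this gives
\begin{equation}
\lambda=h\Vert r(x_s)\Vert+h\Vert q_s\Vert\leq2Lh+Lh\lambda\leq2Lh+\tfrac12\lambda,
\qquad\text{so}\qquad\lambda\leq4Lh.
\label{eq:length}
\end{equation}
For $sh<t<(s+1)h$, the curve $Y\coloneqq X_v^S(\cdot,z)$ satisfies $\Vert Y(t)-x_s\Vert\leq\lambda$ and $\dot Y(t)=F_{v,z}(x_s)+g(x_s)-q_s$.
As $F_{v,z}$ is $2L$-Lipschitz, its defect is
\[
\Vert\dot Y(t)-F_{v,z}(Y(t))\Vert\leq2L\lambda+L\lambda\leq12L^2h.
\]
Replacing $F_{v,z}$ by $F_{u,z}$ increases the defect by at most $\delta(u,v)$.
The curves $Y$ and $X_u(\cdot,z)$ start at the same point, so integration shows that $\varepsilon(t)\coloneqq\Vert Y(t)-X_u(t,z)\Vert$ obeys
\[
\varepsilon(t)\leq12L^2h+\delta(u,v)+2L\int_0^t\varepsilon(\tau)\dx\tau.
\]
Gronwall's inequality yields~\eqref{eq:error}.

Finally, the $S$~steps have total length at most~$4L$ by~\eqref{eq:length}.
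Thus the last assertion holds for~$X_u^S$, and it passes to the limit~$X_u$, which is uniform in $(t,z,u)$ by~\eqref{eq:error}.
\end{proof}

\subsection{Discretized mean-field optimal control problem}
The discrete training problem is the minimization over~$\Gamma$ of
\[
j^S(\gamma)\coloneqq J(\X_\gamma^S(1,\cdot)),\qquad\text{where }\X_\gamma^S\coloneqq(X^S_{\gamma_\Su},X^S_{\gamma_\Un}).
\]
We apply~\eqref{eq:error} to both components and then use~\eqref{eq:J}.
With $C\coloneqq12L^2e^{2L}(1+L_J)$, we obtain
\begin{equation}
\Vert\X_{\gamma'}^S-\X_\gamma\Vert_\infty+\vert j^S(\gamma')-j(\gamma)\vert
\leq C\left(\tfrac1S+\delta(\gamma_\Su,\gamma'_\Su)+\delta(\gamma_\Un,\gamma'_\Un)\right)
\qquad\text{for all }\gamma,\gamma'\in\Gamma.
\label{eq:main}
\end{equation}

\section{Consistency of discretization}\label{sec:Mosco}
It remains to translate~\eqref{eq:main} into the notion of convergence introduced in~\cite{Mo69}.
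\begin{definition}[Mosco convergence]
Let $H$ be a Hilbert space.
Functionals $\mathcal{J}^S:H\to[0,\infty]$ \emph{Mosco-converge} to $\mathcal{J}:H\to[0,\infty]$ if two conditions hold for every $\Y\in H$:
\begin{enumerate}[label=(M\arabic*),leftmargin=3em]
\item\label{M1}
$\mathcal{J}(\Y)\leq\liminf_{S\to\infty}\mathcal{J}^S(\Y^S)$ whenever $\Y^S\rightharpoonup\Y$ weakly.
\item\label{M2}
$\mathcal{J}(\Y)\geq\limsup_{S\to\infty}\mathcal{J}^S(\Y^S)$ for some sequence with $\Y^S\to\Y$ strongly.
\end{enumerate}
\end{definition}
As in~\cite{PKPE21}, the underlying space is
\[
\LL\coloneqq L^2(\mathrm{d}t\otimes\mu^\Su;\R^{n_y})\times L^2(\mathrm{d}t\otimes\mu^\Un;\R^{n_y}),
\]
where $\mathrm{d}t$ is Lebesgue measure on~$(0,1)$, and $\mu^\Su$ and~$\mu^\Un$ are the laws of $\overline z$ and~$\widehat z$.
By Lemma~\ref{lem} and the moment assumption, it contains all $\X_\gamma^S$ and~$\X_\gamma$.
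The functionals of~\cite{PKPE21} are
\[
\mathcal{J}^S(\Y)\coloneqq
\begin{cases}
j^S(\gamma)&\text{if }\Y=\X_\gamma^S\text{ for some }\gamma\in\Gamma,\\
+\infty&\text{otherwise},
\end{cases}
\qquad
\mathcal{J}(\Y)\coloneqq
\begin{cases}
j(\gamma)&\text{if }\Y=\X_\gamma\text{ for some }\gamma\in\Gamma,\\
+\infty&\text{otherwise}.
\end{cases}
\]
These values do not depend on the choice of~$\gamma$.
Indeed, by Fubini's theorem and continuity in~$t$, trajectories that agree in~$\LL$ have the same terminal state for almost every observation.

Since $\LL$ is built from probability measures, uniform convergence implies strong convergence in~$\LL$.
Hence \eqref{eq:delta} and~\eqref{eq:main} show that, as $S\to\infty$ along any subsequence,
\begin{equation}
\gamma^S\to\gamma\text{ in }\Gamma
\qquad\Longrightarrow\qquad
\X^S_{\gamma^S}\to\X_\gamma\text{ strongly in }\LL
\quad\text{and}\quad
\mathcal{J}^S(\X^S_{\gamma^S})\to\mathcal{J}(\X_\gamma).
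\label{eq:key}
\end{equation}

\begin{theorem}[Mosco convergence]\label{thm:Mosco}
Assume~\ref{ass} and let $\kappa\in\{\expl,\impl,\EN\}$.
Then $\mathcal{J}^S$ Mosco-converges to~$\mathcal{J}$ on~$\LL$ as $S\to\infty$.
\end{theorem}
This contains \cite[Theorem~4.3]{PKPE21}.
Before proving it, we record a sharper form of \cite[Theorem~4.4]{PKPE21}, which asserts weak subsequential convergence of minimizers and gives no rate.
\begin{theorem}[Convergence of minimizers]
In the setting of Theorem~\ref{thm:Mosco}, the functionals $\mathcal{J}$ and $\mathcal{J}^S$, $S\geq2L$, attain their minima, and
\[
\vert\min\mathcal{J}^S-\min\mathcal{J}\vert\leq\frac CS.
\]
Every sequence of minimizers of the~$\mathcal{J}^S$ has a subsequence that converges strongly in~$\LL$ to a minimizer of~$\mathcal{J}$.
\end{theorem}
\begin{proof}
By the last assertion of Lemma~\ref{lem} and dominated convergence, $j^S$ and~$j$ are continuous on the compact set~$\Gamma$, so the minima are attained.
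Taking $\gamma'=\gamma$ in~\eqref{eq:main} gives $\Vert j^S-j\Vert_\infty\leq C/S$, and hence the rate.
Given minimizers $\X^S_{\gamma^S}$, pass to a subsequence with $\gamma^S\to\gamma$.
By~\eqref{eq:key}, they converge strongly to~$\X_\gamma$, and $\mathcal{J}(\X_\gamma)=\lim_S\min\mathcal{J}^S=\min\mathcal{J}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Mosco}]
Both conditions follow from~\eqref{eq:key}.

\medskip\noindent\textbf{Liminf inequality.}
Let $\Y^S\rightharpoonup\Y$.
We may assume that $m\coloneqq\liminf_S\mathcal{J}^S(\Y^S)$ is finite.
Choose a subsequence along which the values $\mathcal{J}^S(\Y^S)$ are finite and tend to~$m$.
Then $\Y^S=\X^S_{\gamma^S}$ with $\gamma^S\in\Gamma$, and $\gamma^S\to\gamma\in\Gamma$ along a further subsequence.
By~\eqref{eq:key} and the uniqueness of weak limits, $\Y=\X_\gamma$ and $\mathcal{J}(\Y)=m$.
This proves~\ref{M1}.

\medskip\noindent\textbf{Limsup inequality.}
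If $\mathcal{J}(\Y)=\infty$, take $\Y^S=\Y$.
Otherwise $\Y=\X_\gamma$ for some $\gamma\in\Gamma$, and we take $\Y^S=\X^S_\gamma$.
Then~\eqref{eq:key} with $\gamma^S=\gamma$ gives~\ref{M2}.
\end{proof}

\section{Conclusion}
The consistency of shared prior learning rests on the single estimate~\eqref{eq:error}, which is uniform in time, in the observation and in the control.
Once the iterates are known to exist and to depend continuously on the data, the scheme enters only through~\eqref{eq:common}.
The argument uses neither third derivatives nor convexity of the data term, and it applies to the semi-implicit scheme for an arbitrary operator~$A$.

\begin{thebibliography}{PKPE21}

\bibitem[DM93]{DM93}
G.~Dal Maso.
\newblock \emph{An Introduction to $\Gamma$-Convergence}.
\newblock Birkh\"auser, Boston, 1993.

\bibitem[HNW93]{HNW93}
E.~Hairer, S.~P. N{\o}rsett, and G.~Wanner.
\newblock \emph{Solving Ordinary Differential Equations I: Nonstiff Problems}.
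\newblock Springer, Berlin, second edition, 1993.

\bibitem[Kar]{Kar}
H.~Karcher.
\newblock An error estimate for Euler's method using a Gronwall type argument.
\newblock Note, University of Bonn.

\bibitem[LW26]{LW26}
X.~Lin and C.~Wu.
\newblock Deep-layer limit and stability analysis of the basic forward-backward-splitting induced network (II): learning problems.
\newblock arXiv:2605.27133, 2026.

\bibitem[Mos69]{Mo69}
U.~Mosco.
\newblock Convergence of convex sets and of solutions of variational inequalities.
\newblock \emph{Advances in Math.}, 3:510--585, 1969.

\bibitem[PKPE21]{PKPE21}
T.~Pinetz, E.~Kobler, T.~Pock, and A.~Effland.
\newblock Shared prior learning of energy-based models for image reconstruction.
\newblock \emph{SIAM J. Imaging Sci.}, 14(4), 2021. Preprint: arXiv:2011.06539, November 2020.

\bibitem[SP96]{SP96}
A.~Schwartz and E.~Polak.
\newblock Consistent approximations for optimal control problems based on Runge--Kutta integration.
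\newblock \emph{SIAM J. Control Optim.}, 34(4):1235--1269, 1996.

\bibitem[SXLY26]{SXLY26}
P.~Song, Y.~Xiao, Y.~Lou, and S.~Yin.
\newblock Error estimates and convergence analysis for learning mechanism--AI coupled dynamical systems.
\newblock arXiv:2611.10520, 2026.

\bibitem[Tes12]{Te12}
G.~Teschl.
\newblock \emph{Ordinary Differential Equations and Dynamical Systems}.
\newblock American Mathematical Society, Providence, 2012.

\bibitem[TvG18]{TvG18}
M.~Thorpe and Y.~van Gennip.
\newblock Deep limits of residual neural networks.
\newblock arXiv:1810.11741, 2018.

\end{thebibliography}

\end{document}
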